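\documentclass{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\rank}{\operatorname{rank}}
\newcommand{\nul}{\operatorname{null}}
\newcommand{\cyc}{\operatorname{cyc}}
\newcommand{\load}{\operatorname{load}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\tO}{\widetilde O}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\mass}[1]{\langle #1\rangle}
\newtheorem{fact}{Fact}

\begin{document}
\title{The oracle complexity of fully dynamic matroid bases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study how many independence queries are needed to maintain a basis of a matroid of rank $r$ under insertions and deletions. This task accounts for the factor $r$ in the update time of the augmented cover tree, the data structure behind fully dynamic matroid center and diversity maximization in doubling metrics. We show that the factor is unavoidable for deterministic algorithms, which need $\Omega(r/\log r)$ amortized queries even to maintain the rank under deletions. This settles the deterministic complexity up to logarithmic factors. Randomization gives a polynomial gain, and no more. We maintain an exact basis with $\tO(r^{2/3})$ amortized queries against an oblivious adversary, and the minimum-weight basis with $\tO(r^{5/6})$ queries against an adaptive one, while every randomized algorithm needs $\Omega(\sqrt{r/\log r})$ queries. Since logarithmically many rank queries are known to suffice, the two standard matroid oracles are exponentially far apart in the dynamic setting. Our algorithms find replacement elements by correlating their presence in a random set with the effect of the deletions on the nullity of that set.
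\end{abstract}

\section{Introduction}
Matroids are the usual way to express side constraints, such as fairness quotas, in clustering and data summarization. Coresets for these problems are built by grouping nearby points and keeping a basis of each group. When the data change over time, the bases must be kept up to date. For a general matroid, this has to be done through an \emph{independence oracle}, which tells whether a given set is independent.

Pellizzoni, Pietracaprina and Pucci \cite{PPP23} obtained fully dynamic algorithms for matroid center and diversity maximization by storing a basis at each node of a cover tree. In doubling dimension $D$ and aspect ratio $\Delta$, their structure handles an insertion in time $O(12^D\log\Delta)$ and a deletion in time $O((16^D+12^Dr)\log\Delta)$, where $r$ is the rank and an oracle call has unit cost. For constant $D$, the rank is the only term in these bounds that is not logarithmic.

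The source of this term is easy to describe. When $x$ is deleted from a basis $B$, one must find an element $e$ such that $B-x+e$ is independent, or learn that there is none. A rank query examines many candidates at once, whereas an independence query appears to examine only one. In this paper we ask how much of the resulting factor $r$ is inherent.

\subsection{Related work}
De Vos and Grilnberger \cite{VG25} maintain a minimum-weight basis deterministically with a logarithmic number of \emph{rank} queries per update. They ask whether a sublinear number of independence queries is possible, already for deletions only. Earlier, Blikstad et al.\ \cite{BMNT23} gave a decremental algorithm with $\tO(\sqrt r)$ operations per update on a dynamic rank oracle. They also carried the sparsification technique of \cite{EGIN97} over to matroids. With independence queries, sparsification gives a deterministic bound of $O(r\log N)$ per update over $N$ updates.

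Better bounds are known when the matroid is given explicitly, for example as a graph \cite{HLT01}; explicit matrices are studied in \cite{BKZ26}. They are also known when approximation is allowed: Banihashem et al.\ \cite{BGHJM26} maintain a $(4+\epsilon)$-approximation for submodular maximization over a matroid with polylogarithmically many queries. For static problems, subquadratic numbers of independence queries suffice for matroid intersection \cite{BBMN21} and connectedness \cite{AR26}. These algorithms search the exchange graph of a fixed independent set. In our problem, a single replacement may rewrite most of that graph.

Several of our tools have a history. We locate elements of circuits by binary search, as in \cite{CLSSW19,Ngu19}. Circuits formed in a random order are central to parallel algorithms for finding a basis \cite{KUW88,KPS25}. Isolating replacements by sampling at many rates comes from graph sketching \cite{AGM12,KKM13}. Our reweighting step is in the spirit of Clarkson \cite{Cla95}, and the second part of Lemma~\ref{lem:corr} is a version of the level-one inequality \cite{Tal96}.

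\subsection{Our contributions}
All bounds below count amortized independence queries per update, and $\tO$ hides factors polylogarithmic in the number of updates.
\begin{enumerate}
\item
Every deterministic algorithm that maintains the rank needs $\Omega(r/\log r)$ queries, even if all insertions precede all deletions (Theorem~\ref{thm:det}). Thus the dependence on $r$ in \cite{PPP23} is optimal for deterministic structures up to logarithmic factors, and the question of \cite{VG25} has a negative answer for deterministic algorithms.
\item
A randomized algorithm maintains a basis with $\tO(r^{2/3})$ queries against an oblivious adversary (Theorem~\ref{thm:basis}). Each update removes at most one element from the basis and adds at most one.
\item
A randomized algorithm maintains the minimum-weight basis with $\tO(r^{5/6})$ queries against an adaptive adversary (Theorem~\ref{thm:weighted}). So the same question has a positive answer with randomization, and the polynomial advantage over deterministic algorithms survives adaptivity.
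\item
Every randomized algorithm that maintains the rank needs $\Omega(\sqrt{r/\log r})$ queries, even for binary matroids and an oblivious adversary (Theorem~\ref{thm:rand}).
\end{enumerate}
We do not close the gap between the exponents $1/2$ and $2/3$. Our upper bounds concern oracle calls: the remaining computation takes polynomial time with real arithmetic, and we do not claim that it is sublinear.

Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:sketch} develops the random sets on which the algorithms of Section~\ref{sec:maintain} are based. Section~\ref{sec:lower}, which does not depend on those two sections, proves the lower bounds. Section~\ref{sec:center} returns to matroid center, and Section~\ref{sec:concl} lists open questions.

\section{Preliminaries}\label{sec:prelim}
We use standard matroid terminology \cite{Oxl11}, and write $A+e$ and $A-e$ for $A\cup\{e\}$ and $A\setminus\{e\}$.

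\subsection{Dynamic matroids}
A set $S$ of elements of an unknown matroid of rank at most $r$ is initially empty, and undergoes at most $N$ insertions and deletions. The bounds $2\le r\le N$ are known. After each update the algorithm outputs a basis of $S$ or, in the lower bounds, just $\rank(S)$. As in \cite{VG25}, it may query the independence of any subset of the current set $S$. An \emph{oblivious} adversary fixes the updates in advance. An \emph{adaptive} one sees the previous outputs, but not the queries or the random bits.

We set $n=2r$ and $\lambda=\lceil C\ln N\rceil$ for a large constant $C$, so that in particular $\lambda\ge 2+2\log_2 n$. An event holds \emph{with high probability} (w.h.p.) if it fails with probability $(\lambda N)^{O(1)}e^{-\lambda}$. The choice of $C$ makes this smaller than any desired inverse polynomial in $N$.

\subsection{Nullity and cyclic parts}
The \emph{nullity} of a set $A$ is $\nul(A)=|A|-\rank(A)$. Its \emph{cyclic part} $\cyc(A)$ is the union of the circuits contained in $A$, and the elements of $A\setminus\cyc(A)$ are its \emph{coloops}.

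\begin{fact}\label{fact:null}
Both $\nul$ and $\cyc$ are monotone, and $\nul(A)-\nul(A-x)=\one[x\in\cyc(A)]$. Hence $\nul(A)-\nul(A\setminus Z)\le|Z\cap\cyc(A)|$. If $Z\cap\cyc(A)=\emptyset$, then $\cyc(A\setminus Z)=\cyc(A)$.
\end{fact}

Call an element of a list \emph{rejected} if it is spanned by its predecessors. The nullity of a prefix is the number of its rejected elements.

\begin{lemma}\label{lem:search}
Let $|A|\le n$ and $k\ge1$. In any ordering of $A$, the first $k$ rejected elements (or all of them, if there are fewer) can be found with $O(k\log n)$ queries. If $\nul(A)\le k$, then for any set $Q$ we can find $\cyc(A)\cap Q$ with $O((k+|\cyc(A)\cap Q|)\log n)$ queries.
\end{lemma}
\begin{proof}
To find the next rejected element, discard those already found and binary search for the shortest dependent prefix. If $\nul(A)\le k$, this yields a basis $G$ of $A$, and $\cyc(A)$ is the union of the fundamental circuits of the rejected elements. For a rejected $e$ and $W\subseteq G$, the set $(G+e)\setminus W$ is independent if and only if $W$ meets the circuit of $e$. For each $e$ in turn, apply this test to the undiscovered elements of $G\cap Q$. While it succeeds, discover one more element by halving $W$. \qed
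\end{proof}

\section{Random sets of small nullity}\label{sec:sketch}
Let $B$ be independent, and let $R$ be disjoint from $B$ and spanned by it, with $|B\cup R|\le n$. Our main task will be to notice which elements of $R$ become coloops of $B\cup R$ during about $n^{1/3}$ deletions, using $\tO(n)$ queries in total.

The plan is to cover $R$ by the cyclic parts of random sets of small nullity. A new coloop must drop out of all these cyclic parts. Small cyclic parts can be recomputed whenever a deletion hits them. For large ones we only recompute the nullity, and we recover the elements that drop out by a correlation test.

Let $T$ be the least power of two with $T\ge n^{1/3}$, let $m=|R|$, and put
\[
\Gamma=113\lambda^2,\qquad \nu=256\lambda^2\Gamma T,\qquad
\sigma=\frac{\nu}{m},\qquad \eta=\frac{\sigma}{256\lambda^2}.
\]
Note that $\nu=\tO(T)$ and
\begin{equation}\label{eq:eta}
\eta=T\Gamma\sigma/\nu=T\Gamma/m .
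\end{equation}
Throughout this section we assume $m\ge8\nu$.

\subsection{The thinning process}
Let $\mathcal X$ be a distribution over subsets of $B\cup R$ of size at most $m/4$. Draw $X$ from $\mathcal X$, and give each $e\in R$ an independent uniform key $y_e\in[0,1]$. For $u\ge0$ define
\[
p_u=\tfrac12\exp(-u),\qquad V_u=\{e\in R:y_e<p_u\},\qquad A_u=(B\cup V_u)\setminus X .
\]
For fixed $u$, the set $V_u$ contains each element of $R$ independently with probability $p_u$. As $u$ grows, the members of $V_u$ leave independently at rate $1$.

Let $s(A)=|\cyc(A)\cap R|$. By Fact~\ref{fact:null}, $\nul(A_u)$ decreases in unit steps, at rate $s(A_u)$. Moreover $s(A_u)\ge\nul(A_u)$, because $A_u\setminus R$ is independent.

For a random function $F$ of $u$, write $\mass F=\E\int_0^\infty F(u)\,du$, identifying events with their indicators. The \emph{load} of an element $x$ is
\[
\load(x)=\mass{x\in\cyc(A_u),\ \nul(A_u)\le3\nu}.
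\]
The purpose of $X$ is to make all loads small, so that no deletion hits many cyclic parts.

\begin{lemma}\label{lem:load}
With $O(n\log n)$ queries we can construct a distribution $\mathcal X$, which can be sampled without further queries, such that w.h.p.\ $\load(x)\le\Gamma\sigma$ for all $x$.
\end{lemma}
\begin{proof}
Start with an urn containing one ball for each element of $B\cup R$. Let $J=\lceil m/4\rceil$, and perform $L=\lceil n/\nu\rceil$ rounds. In each round, draw $z_1,\dots,z_J$ from the urn with replacement, draw $u$ uniformly from $[0,\lambda]$, and draw fresh keys. Let $A^j=(B\cup V_u)\setminus\{z_1,\dots,z_j\}$. For $0\le j<J$, \emph{record} $z_{j+1}$ if $z_{j+1}\in\cyc(A^j)$ and $\nul(A^j)\le3\nu$. At the end of the round, add one ball for each recorded element.

To find the recorded elements, list $A^J$ first, and then $A^0\setminus A^J$ in reverse order of removal. They are those among the first $3\nu$ rejected elements that lie outside $A^J$. So a round costs $O(\nu\log n)$ queries, and the urn never has more than $n+3\nu L\le7n$ balls.

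Let $\mathcal X_i$ be the law of $\{z_1,\dots,z_j\}$ for the urn at the start of round $i$, with $j$ uniform in $\{0,\dots,J-1\}$. Let $\mathcal X$ be the uniform mixture of the $\mathcal X_i$. Fix $x\in B\cup R$. Let $w_i$ be its number of balls at the start of round $i$, and let $\ell_i$ be its load under $\mathcal X_i$, with the integral restricted to $u\le\lambda$. An element is recorded at most once per round. Hence, given the past, $x$ is recorded in round $i$ with probability at least
\[
\frac{w_i}{7n}\sum_{j=0}^{J-1}\Pr[x\in\cyc(A^j),\ \nul(A^j)\le3\nu]
=\frac{w_i}{7n}\cdot\frac{J\ell_i}{\lambda}.
\]
Let $\xi_i=1/w_i$ if $x$ is recorded in round $i$, and $\xi_i=0$ otherwise. Its conditional mean $\bar\xi_i$ is at least $m\ell_i/(28n\lambda)$, and $\sum_i\xi_i\le1+\ln L\le\lambda$ always holds.

Since $\exp(-z)\le1-z/2$ on $[0,1]$, the sequence $\exp\sum_{i\le j}(\bar\xi_i/2-\xi_i)$ is a supermartingale. By Markov's inequality, $\sum_i\bar\xi_i\le4\lambda$ except with probability $e^{-\lambda}$. In that case $\frac1L\sum_i\ell_i\le112\lambda^2\sigma$. Finally, $\cyc(A_u)$ is empty when $V_u$ is, so the times $u>\lambda$ add at most $me^{-\lambda}\le\sigma$ to the load. \qed
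\end{proof}
From now on we fix $\mathcal X$ and assume that the load bound holds.

\subsection{Sampling the process}
Let $\tau$ be the first time $u\ge0$ at which $\nul(A_u)\le3\nu$. The \emph{classes} are the numbers $c\in\{\nu,2\nu,4\nu,\dots\}$ with $c\le m$; there are at most $\lambda$ of them. Put $g_c=6\nu/c$. A \emph{$c$-sample} is obtained by drawing $X$ and the keys, choosing $u$ uniformly in $[\tau,\tau+g_c)$, and returning $u$, $V_u$ and $A=A_u$.

A $c$-sample costs $O(\nu\log n)$ queries. Indeed, list $B\setminus X$ first, and then $V_0\setminus X$ by increasing key. Every $A_u$ is a prefix of this list, so the first $3\nu+1$ rejected elements determine both $\tau$ and $\nul(A)$.

For a function or event $F$ of a $c$-sample, define
\[
\mu_c(F)=g_c\,\E[F]=\mass{F\cdot\one[\tau\le u<\tau+g_c]}.
\]
Every sample has nullity at most $3\nu$, and therefore
\begin{equation}\label{eq:load}
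\mu_c(x\in\cyc(A))\le\load(x)\le\Gamma\sigma .
\end{equation}
A $c$-sample is \emph{regular} if $\nul(A)\le2\nu$ and $s(A)<2c$.

\begin{lemma}\label{lem:cover}
For at least $m/(4\Gamma)$ elements $e\in R$, there is a class $c$ such that $\mu_c(\text{regular},\ e\in\cyc(A))\ge32\lambda\eta$.
\end{lemma}
\begin{proof}
Let $\cov(e)=\mass{e\in\cyc(A_u),\ \nu<\nul(A_u)\le2\nu}$. Since the nullity falls at rate $s(A_u)$, the sum $\sum_{e\in R}\cov(e)$ is the expected number of its steps that start from a value in $(\nu,2\nu]$. With probability at least $1/2$ we have $|V_0|\ge m/2$, and then $\nul(A_0)\ge|V_0|-|X|\ge m/4\ge2\nu$. So the sum is at least $\nu/2=m\sigma/2$. Each term is at most $\Gamma\sigma$, hence at least $m/(4\Gamma)$ elements have $\cov(e)\ge\sigma/4$.

Fix a class $c$. Recall that $s(A_u)$ is nonincreasing, and let $\vartheta$ be the length of time after $\tau$ during which $s(A_u)\ge c$. In this period the nullity falls at rate at least $c$, and it can fall at most $3\nu$ times. Thus $\vartheta$ is stochastically dominated by a sum of $3\nu$ independent exponential variables of rate $c$, and $\E\exp(c\vartheta/2)\le2^{3\nu}$. Using $\max\{z,0\}\le2\exp(z/2)$ with $z=c\vartheta-6\nu$, we get
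\[
\mass{s(A_u)\ge c,\ u\ge\tau+g_c}=\E\max\{\vartheta-g_c,0\}
\le2\cdot2^{3\nu}\exp(-3\nu)\le\frac1m\le\frac{\sigma}{8\lambda}.
\]
Whenever $\nu<\nul(A_u)\le2\nu$, we have $u\ge\tau$ and $c\le s(A_u)<2c$ for some class $c$. Consequently
\[
\sum_c\mu_c(\text{regular},\ e\in\cyc(A))\ge\cov(e)-\sigma/8 .
\]
If $\cov(e)\ge\sigma/4$, some term is at least $\sigma/(8\lambda)=32\lambda\eta$. \qed
\end{proof}

\subsection{The correlation test}
Fix a sequence $x_1,\dots,x_T$ of distinct elements to be deleted, not necessarily in $B\cup R$, and let $Z_t=\{x_1,\dots,x_t\}$. For an interval of integers $I=(a,b]\subseteq(0,T]$, put $Z_I=Z_b\setminus Z_a$ and
\[
d_I(A)=\nul(A\setminus Z_a)-\nul(A\setminus Z_b).
\]
We say that $e$ is \emph{lost from $A$ during $I$} if $e\in\cyc(A\setminus Z_a)\setminus\cyc(A\setminus Z_b)$. By Fact~\ref{fact:null},
\begin{align}
&0\le d_I(A)\le|Z_I\cap\cyc(A)|\le T,\label{eq:d1}\\
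&d_I(A)-d_I(A-e)=\one[e\text{ is lost from }A\text{ during }I].\label{eq:d2}
\end{align}
So the single number $d_I(A)$ carries information about all the lost elements at once.

Let $\psi(k)$ equal $1$ for $k\le2\nu$ and $0$ for $k\ge3\nu$, and be linear in between. For an integer $K\ge1$ and $e\in R$, define
\[
f_{I,K}(A)=\min\{d_I(A),K\}\cdot\psi(\nul(A)),\qquad
h_e=\frac{\one[e\in V_u]-p_u}{1-p_u}\in[-1,1].
\]
From \eqref{eq:load} and \eqref{eq:d1} we obtain
\begin{equation}\label{eq:mean}
\mu_c(f_{I,K})\le|I|\,\Gamma\sigma .
\end{equation}

\begin{lemma}\label{lem:corr}
Fix $c$, $I$ and $K$, and let $\beta_e=\mu_c(f_{I,K}\,h_e)$. Then:
\begin{enumerate}
\item for every $e\in R$,
\[
\beta_e\ge\mu_c(\text{regular},\ e\text{ is lost from }A\text{ during }I,\ d_I(A)\le K)-\eta;
\]
\item at most $8\lambda\nu^2$ elements $e\in R$ have $\beta_e\ge\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
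Write $f=f_{I,K}$ and $\chi=\one[u<\tau+g_c]$. Since $f(A_u)=0$ for $u<\tau$, we have $\beta_e=\mass{f(A_u)\chi h_e}$.

For the first claim, fix $u$, $X$ and all keys except $y_e$. Let $A^+$ be the value of $A_u$ when $y_e<p_u$. When $y_e\ge p_u$, its value is $A^+-e$. Let $\chi^+$ and $\chi^-$ be the conditional means of $\chi$ in these two cases. Lowering $y_e$ can only enlarge the sets of the process, so it cannot decrease $\tau$. Hence $\chi^+\ge\chi^-$. As $f\ge0$, the conditional mean of $f(A_u)\chi h_e$ is
\[
p_u\bigl(\chi^+f(A^+)-\chi^-f(A^+-e)\bigr)\ge p_u\chi^+\bigl(f(A^+)-f(A^+-e)\bigr).
\]
Integrating gives $\beta_e\ge\mass{\chi\cdot(f(A_u)-f(A_u-e))}$.

The difference $f(A)-f(A-e)$ vanishes if $e\notin\cyc(A)$. Otherwise, with $k=\nul(A)$, it equals
\begin{align*}
&\bigl(\min\{d_I(A),K\}-\min\{d_I(A-e),K\}\bigr)\,\psi(k)\\
&\qquad-\min\{d_I(A-e),K\}\,\bigl(\psi(k-1)-\psi(k)\bigr).
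\end{align*}
By \eqref{eq:d2}, the first term is nonnegative, and it equals $1$ on the event in the claim. The subtracted term is at most $T/\nu$, and it vanishes for $k>3\nu$. Its total contribution is therefore at most $(T/\nu)\load(e)\le\eta$, by \eqref{eq:eta}.

For the second claim, suppose that $q\ge1$ elements have $\beta_e\ge\eta$, and let $H$ be the sum of their $h_e$. For fixed $u$ the summands are independent and have mean zero, so Hoeffding's inequality gives $\Pr[H>\sqrt{2q\lambda}]\le e^{-\lambda}$. Also, $H>0$ requires $V_u\ne\emptyset$. Using the former bound for $u\le\lambda$ and the latter for $u>\lambda$, we get
\[
\mass{H>\sqrt{2q\lambda}}\le(\lambda+m)e^{-\lambda}\le2/m .
\]
Since $0\le f\le T$ and $H\le q$, equations \eqref{eq:mean} and \eqref{eq:eta} yield
\[
q\eta\le\mu_c(fH)\le\sqrt{2q\lambda}\;T\Gamma\sigma+2Tq/m
\le\sqrt{2q\lambda}\;\nu\eta+q\eta/2 .
\]
This rearranges to $q\le8\lambda\nu^2$. \qed
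\end{proof}

\section{Dynamic maintenance of bases}\label{sec:maintain}

\subsection{Reporting coloops}
We keep the notation of Section~\ref{sec:sketch} and set $\delta=\lambda\eta$. The deletions $x_1,\dots,x_T$ are fixed in advance but revealed one at a time; a shorter sequence is padded with dummy elements in the analysis. A \emph{batch} is a dyadic interval $(j2^i,(j+1)2^i]\subseteq(0,T]$. Let $\mathcal B_t$ be the partition of $(0,t]$ into at most $\lambda$ batches given by the binary expansion of $t$.

Put $K_c=\lfloor cT/m\rfloor$. A batch $I$ is \emph{heavy} for a $c$-sample if $|Z_I\cap\cyc(A)|>K_c$, and \emph{light} otherwise. After constructing $\mathcal X$, and before the first deletion, we draw two families of independent samples.

\paragraph{Stored samples.}
For each class $c$, draw $k_c=\lceil\lambda g_c/\delta\rceil$ $c$-samples and compute their cyclic parts. For an event $F$, let $\hat\mu_c(F)$ be $g_c$ times the fraction of these samples that satisfy $F$. An element $e\in R$ is \emph{watched} if
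\[
\hat\mu_c(\text{regular},\ e\in\cyc(A))\ge15\delta\quad\text{for some class }c .
\]
When a batch $I=(a,b]$ ends, we \emph{refresh} every regular stored sample for which $I$ is heavy. This means that we compute $\cyc(A\setminus Z_b)\cap R$, and \emph{mark} in that sample all other elements of $\cyc(A)\cap R$.

\paragraph{Test samples.}
For each class $c$ with $K_c\ge1$ and each batch $I=(a,b]$, draw $20\lambda\Gamma T|I|(\sigma/\eta)^2$ $c$-samples. For each of them, compute $\nul(A\setminus Z_a)$ at time $a$ and $\nul(A\setminus Z_b)$ at time $b$. For every $e\in R$, let $\hat\beta_e(c,I)$ be the average of $g_c\,f_{I,K_c}(A)\,h_e$ over these samples. Computing the averages takes no further queries.

\medskip
At time $t$ we report every $e\in R\setminus Z_t$ such that, for some class $c$,
\begin{itemize}
\item[(a)] $\hat\mu_c(e\text{ is marked})\ge5\delta$, or
\item[(b)] $K_c\ge1$ and $\hat\beta_e(c,I)\ge2\eta$ for some $I\in\mathcal B_t$.
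\end{itemize}
The elements that are not watched are handled by a new copy of the whole construction, with the same $B$ and with $R$ replaced by the set of these elements. We iterate until fewer than $8\nu$ elements remain, and we always report the undeleted ones among those. Let $P_t$ be the set of all elements reported at time $t$.

\begin{lemma}\label{lem:coloops}
Let $B$ be independent and let $R$ be a disjoint set spanned by $B$, with $|B\cup R|\le n$. W.h.p., the procedure makes $\tO(n)$ queries in total and, for every $t\le T$, the set $P_t$ has size $\tO(T^2)$ and contains all coloops of $(B\cup R)\setminus Z_t$ that lie in $R$. No query involves an element that has already been deleted.
\end{lemma}
\begin{proof}
The last statement holds by construction. We analyze one copy.

\emph{Accuracy of the estimates.}
A binomial variable with mean $a$ lies in $[a/2-\lambda,\,2a+\lambda]$ except with probability $2e^{-\lambda}$. Since $g_c/k_c\le\delta/\lambda$, any fixed event $F$ satisfies w.h.p.
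\begin{equation}\label{eq:emp}
\mu_c(F)/2-\delta\le\hat\mu_c(F)\le2\mu_c(F)+\delta .
\end{equation}
We use \eqref{eq:emp} for polynomially many events, each determined by a class, an element, a time and the fixed deletion sequence.

The variables averaged in $\hat\beta_e(c,I)$ have absolute value at most $g_cK_c\le6\sigma T$. By \eqref{eq:mean}, their second moment is at most $6\sigma T\cdot|I|\Gamma\sigma$. By Bernstein's inequality, an average of $\ell$ of them deviates from its mean by more than $\eta$ with probability at most $2\exp(-\ell\eta^2/(20\sigma^2\Gamma T|I|))$. So w.h.p., for all $e$, $c$ and $I$,
\begin{equation}\label{eq:beta}
|\hat\beta_e(c,I)-\mu_c(f_{I,K_c}h_e)|\le\eta .
\end{equation}

\emph{Number of copies.}
By Lemma~\ref{lem:cover} and \eqref{eq:emp}, at least $m/(4\Gamma)$ elements are watched. Hence there are $O(\Gamma\log n)=\tO(1)$ copies.

\emph{Watched coloops are reported.}
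Let $e$ be watched through class $c$, and let it be a coloop of $(B\cup R)\setminus Z_t$. Then $e\notin\cyc(A\setminus Z_t)$ for every sample. So if $e\in\cyc(A)$, it is lost from $A$ during some batch of $\mathcal B_t$. If the sample is stored and regular, and that batch is heavy for it, then $e$ has been marked in it.

Let $F$ be the event that a sample is regular and $e$ is lost from it during a light batch of $\mathcal B_t$. If (a) fails, then $\hat\mu_c(F)\ge10\delta$, and $\mu_c(F)\ge4\delta$ by \eqref{eq:emp}. Some single batch $I\in\mathcal B_t$ thus contributes at least $4\delta/\lambda=4\eta$ to $\mu_c(F)$. If $e$ is lost during a light batch $I$, then \eqref{eq:d1} and \eqref{eq:d2} give $1\le d_I(A)\le K_c$. Therefore $K_c\ge1$, and Lemma~\ref{lem:corr}(1) gives $\mu_c(f_{I,K_c}h_e)\ge3\eta$. By \eqref{eq:beta}, condition (b) holds.

\emph{Few elements are reported.}
If (b) holds for $c$ and $I$, then $\mu_c(f_{I,K_c}h_e)\ge\eta$. If (a) holds for $c$, then by \eqref{eq:emp} the event that the sample is regular and $e$ is lost during $(0,T]$ has $\mu_c$-measure at least $2\delta\ge2\eta$. Lemma~\ref{lem:corr}(1) then gives $\mu_c(f_{(0,T],T}\,h_e)\ge\eta$. By Lemma~\ref{lem:corr}(2), at most $\lambda(\lambda+1)\cdot8\lambda\nu^2=\tO(T^2)$ elements are reported at any time.

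\emph{Queries.}
We have $k_c=\tO(m/c)$ and $c\ge\nu$, so drawing the stored samples costs $\tO(m)$ queries. By \eqref{eq:load} and \eqref{eq:emp}, every element lies in the cyclic part of at most $(2\Gamma\sigma+\delta)k_c/g_c=\tO(1)$ stored samples of class $c$. By Lemma~\ref{lem:search}, computing all cyclic parts costs $\tO(n)$ queries.

For the same reason, a batch $I$ is heavy for $\tO(|I|)/(K_c+1)=\tO(|I|m/(cT))$ stored samples of class $c$. Refreshing a regular one costs $O(c\log n)$ queries. The total length of the batches is $\tO(T)$, so all refreshes cost $\tO(m)$ queries. Finally, there are $\tO(T^2)$ test samples, each costing $\tO(T)$ queries, and $T^3=O(n)$. \qed
\end{proof}

\subsection{From coloops to bases}
Let $B$ be a basis of a set $S_0$ with $|S_0|\le n$. Draw $2\lambda^2$ sets $R_i\subseteq S_0\setminus B$ independently, as follows: choose $v$ uniformly in $[0,\lambda]$, and include each element with probability $\exp(-v)$.

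\begin{lemma}\label{lem:span}
Fix $Z\subseteq S_0$. Let $Y$ consist of the elements $e$ that, for some $i$, lie in $R_i$ and are coloops of $(B\cup R_i)\setminus Z$. Then w.h.p.\ $(B\setminus Z)\cup Y$ spans $S_0\setminus Z$.
\end{lemma}
\begin{proof}
Condition on $R_1,\dots,R_{i-1}$, and let $Y'$ be their contribution to $Y$. Let $M'$ be the matroid obtained from $S_0\setminus Z$ by contracting $(B\setminus Z)\cup Y'$, and let $\rho$ be its rank. Let $R'$ be the intersection of $R_i$ with the ground set of $M'$. The coloops of $R'$ in $M'$ are independent in $M'$, and each is a coloop of $(B\cup R_i)\setminus Z$ in the original matroid. So the contribution of $R_i$ lowers $\rho$ by at least their number.

Let $\phi(v)$ be the expected rank of $R'$ in $M'$, given $v$. Differentiating with respect to each inclusion probability shows that $-\phi'(v)$ is the expected number of coloops of $R'$. Now $\phi(0)=\rho$ and $\phi(\lambda)\le\rho ne^{-\lambda}\le\rho/2$. Averaged over $v$, the expected number of coloops is thus at least $\rho/(2\lambda)$. After all the sets have been drawn, the expected remaining rank is at most $n(1-1/(2\lambda))^{2\lambda^2}\le ne^{-\lambda}$. \qed
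\end{proof}

Suppose first that $|S|\le n$ at all times. We divide the updates into phases of length $T$. At the start of a phase, let $S_0$ be the current set and $B$ the current basis. We draw the sets $R_i$ and start the procedure of Lemma~\ref{lem:coloops} on each pair $(B,R_i)$, with fresh random bits. Deletions from $S_0$ are passed to these procedures. Elements inserted during the phase are treated as new, even if they have been present before, and are kept in a list.

An inserted element joins the basis if this preserves independence. When a basis element is deleted, we scan the reported elements and the undeleted elements of the list, and add the first one that preserves independence, if any.

\begin{lemma}\label{lem:bounded}
If $|S|\le n$ at all times and the adversary is oblivious, then w.h.p.\ this algorithm maintains a basis with $\tO(n^{2/3})$ amortized queries per update. Starting from a nonempty set costs $\tO(n)$ additional queries. An element leaves the basis only when it is deleted.
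\end{lemma}
\begin{proof}
The current basis always contains $B\setminus Z_t$. By Lemmas~\ref{lem:coloops} and~\ref{lem:span}, this set and the scanned elements together span $S$. So the scan finds a replacement whenever one exists. A scan costs $\tO(T^2)$ queries. The other $\tO(n)$ queries of a phase are charged to the $T$ updates of the previous phase. A first phase with $S_0=\emptyset$ needs none of them, and otherwise the initial basis is found greedily. \qed
\end{proof}

To remove the bound on $|S|$ we use sparsification \cite{EGIN97,BMNT23}. Take a balanced binary tree with $N$ leaves, and place each element at the leaf given by its insertion time. A leaf finds its basis with one query. Each internal node runs an independent instance of Lemma~\ref{lem:bounded} on the union of the bases of its two children, which has at most $n=2r$ elements. After an update, every node on the path to the root passes the net change of its basis to its parent, with the removal first.

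\begin{theorem}\label{thm:basis}
Against an oblivious adversary, w.h.p.\ the above algorithm maintains a basis of $S$ with $\tO(r^{2/3})$ amortized independence queries per update. Each update removes at most one element from the basis and adds at most one.
\end{theorem}
\begin{proof}
The updates received by a node depend only on the input and on the random bits of its descendants, so Lemma~\ref{lem:bounded} applies. By induction, each node holds a basis of the elements below it, and this basis loses only elements deleted from $S$. An insertion raises the rank by at most one and a deletion does not raise it, so the basis gains at most one element per update. Each update thus causes at most two updates at each of $O(\log N)$ nodes. \qed
\end{proof}

\subsection{Minimum-weight bases}
Now let the elements have weights, with ties broken by insertion time. The minimum-weight basis $B$ is then unique, and an update removes at most one element from it and adds at most one. We follow the block scheme of \cite{BMNT23}, with Lemma~\ref{lem:bounded} in place of the rank oracle.

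Suppose first that $|S|\le n$, and let $k=\lceil n^{1/6}\rceil$. Every $\lceil n/k\rceil$ updates, divide the weight order into $k$ consecutive blocks, each containing at most $\lceil n/k\rceil$ current elements. Until the next division, every block has $O(n/k)$ elements. Let $S_j$ be the set of current elements in the first $j$ blocks. We maintain $\rank(S_j)$ for every $j$ by Lemma~\ref{lem:bounded}, restarting at each division.

To insert $e$, sort $B+e$ by weight and discard its rejected element, if there is one. To delete $x\in B$, find the least $j$ such that $\rank(S_j)>|(B-x)\cap S_j|$. If there is none, the new basis is $B-x$. Otherwise, add the lightest element of block $j$ that extends $B-x$ to a larger independent set. For unbounded $|S|$, run this algorithm at the nodes of the sparsification tree.

\begin{theorem}\label{thm:weighted}
Against an adaptive adversary, w.h.p.\ the above algorithm maintains the minimum-weight basis of $S$ with $\tO(r^{5/6})$ amortized independence queries per update.
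\end{theorem}
\begin{proof}
Consider first a fixed sequence of updates. By the greedy rule, the minimum-weight basis meets each $S_j$ in a basis of $S_j$. So the inequality tested after a deletion holds exactly when a replacement exists and the lightest one lies in $S_j$. The amortized cost is $\tO(kn^{2/3})$ for the ranks, $\tO(k^2)$ for the restarts, $O(n/k)$ for the scan and $O(\log n)$ for an insertion. The sum is $\tO(n^{5/6})$. The minimum-weight basis of a union is contained in the union of the minimum-weight bases of the parts. Hence sparsification is correct, and again it costs a factor $O(\log N)$.

Now fix the random bits of an adaptive adversary. Since the correct outputs are unique, the updates that it generates in response to correct outputs form a fixed sequence. W.h.p.\ the algorithm is correct and meets the query bound on that sequence. In that event, the actual interaction is exactly that sequence. \qed
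\end{proof}

\section{Lower bounds}\label{sec:lower}

\subsection{Deterministic algorithms}
The adversary starts from a uniform matroid. It repeatedly turns $O(\log r)$ elements into a cocircuit and deletes them, so that the rank drops. The elements are chosen so that no earlier query helps to certify the drop.

\begin{theorem}\label{thm:det}
For every deterministic algorithm that maintains $\rank(S)$, there are a real-representable matroid of rank $r$ and a sequence of $2r$ insertions followed by at most $r/4$ deletions on which the algorithm makes $\Omega(r^2/\log r)$ queries. This holds even if deleted elements may be queried.
\end{theorem}
\begin{proof}
We may assume that the algorithm makes at most $r^2$ queries on every such input. Let $s=\lceil16\ln r\rceil$ and $q=\lfloor r/(4s)\rfloor$. After inserting $2r$ elements, the adversary plays $q$ rounds. In round $i$ it deletes a set $C_i$ of $s$ elements.

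Let $G_i$ be an $r\times2r$ real matrix in which, for each $j\le i$, row $j$ is zero outside the columns $C_j$, and all other entries are algebraically independent. Let $M_i$ be its column matroid. A set $W$ of columns is independent if and only if it can be matched to distinct rows along nonzero entries. As the sets $C_j$ are disjoint, this means
\begin{equation}\label{eq:Mi}
|W|\le r-i+|\{j\le i:W\cap C_j\ne\emptyset\}| .
\end{equation}
Queries are answered according to $M_0$ during the insertions, and according to $M_i$ during round $i$. We maintain the invariant that, at the end of round $i$, all answers given so far agree with $M_i$.

At the start of round $i$, the invariant implies that at most $r^2$ queries have been made. Each queried set of size at least $r/2$ has at least $r/4$ undeleted elements. So $s$ independent uniform choices of an undeleted element all miss it with probability at most $(7/8)^s<r^{-2}$. We can therefore choose $C_i$ to meet all these sets. By \eqref{eq:Mi}, the matroids $M_{i-1}$ and $M_i$ agree on every set that meets $C_i$, and on every set of size less than $r/2$. The invariant follows.

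Suppose that the algorithm makes fewer than $r/2$ queries in round $i$. Let $S$ be the set remaining at the end of the round, so that $|S|\ge7r/4$. The rows of $G_i$, restricted to $S$, span a space $U$ of dimension $r-i$. For each query of this round that was answered ``dependent'', choose a nonzero vector in the kernel of $G_i$ that is supported on the queried set. The vectors supported on $S$ and orthogonal to all the chosen ones form a space of dimension greater than $5r/4$. Pick one of them, $w$, whose restriction to $S$ is not in $U$. Let $G'$ be obtained by adding $\epsilon w$ to row $i$ of $G_i$, for a small $\epsilon>0$.

The matroid of $G'$ agrees with every answer given so far:
\begin{itemize}
\item Independent sets of $M_i$ stay independent when $\epsilon$ is small enough.
\item Dependent queries of round $i$ stay dependent, because the chosen vectors are in the kernel of $G'$.
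\item Earlier dependent queries are dependent in $M_{i-1}$. They are dependent in $G'$ too, because $G'$ has a zero wherever the generic matrix $G_{i-1}$ has one.
\end{itemize}
However, $S$ has rank $r-i$ in $G_i$ and rank $r-i+1$ in $G'$, so the algorithm errs on one of the two. Hence every round takes at least $r/2$ queries, for a total of $qr/2=\Omega(r^2/\log r)$. \qed
\end{proof}

\subsection{Randomized algorithms}
Here the adversary keeps $r$ independent elements and repeatedly hides $k$ disjoint circuits among them. Learning the circuits takes about $r$ queries, while checking a deleted element against them takes about $k$. New circuits can be installed with only $O(k)$ updates.

\begin{theorem}\label{thm:rand}
Consider a randomized algorithm that, on every fixed input and after every update, outputs $\rank(S)$ with probability at least $2/3$. There are a binary matroid of rank $r$ and a sequence of at most $5r$ updates on which it makes $\Omega(r\sqrt{r/\log r})$ queries in expectation.
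\end{theorem}
\begin{proof}
Let $k=\lfloor\sqrt{r/\ln r}\rfloor$, so that $r\ge k^2\ln(k+2)$ for large $r$. Insert $r$ elements represented by the unit vectors of $\mathrm{GF}(2)^r$, and then run $\lfloor r/k\rfloor$ epochs of $4k$ updates each.

In an epoch, each unit vector $x$ receives a fresh independent label $L(x)$. The label is $0$ with probability $1/2$, and is each of $1,\dots,k$ with probability $1/(2k)$. We insert new elements $e_1,\dots,e_k$, where $e_j$ is the sum of the unit vectors with label $j$. Then, for $t=1,\dots,k$, we delete an independently and uniformly chosen unit vector $x_t$, and insert it again. Finally we delete $e_1,\dots,e_k$. Deleting $x_t$ lowers the rank if and only if $L(x_t)=0$. Let $Q$ be the number of queries in the epoch. It suffices to prove that $\E Q\ge k^2/18$.

A query omits some set $X$ of unit vectors. Call $j$ \emph{missing} if $e_j$ belongs to the query and no member of $X$ has label $j$. The queried set is independent exactly when no index is missing. Define the \emph{outcome} of the query as ``none'', ``several'', or the unique missing index $j$. In the last case we say that the query \emph{excludes} $j$ for every $x\in X$.

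Let $F_t(x)$ be the set of indices excluded for $x$ by the queries of this epoch that precede the deletion of $x_t$. Condition on the random bits of the algorithm, on the earlier epochs and on $x_1,\dots,x_{t-1}$. The possible sequences of outcomes of these queries form a prefix-free code over $k+2$ letters. So the entropy of the sequence, in nats, is at most $\ln(k+2)$ times its expected length. Each sequence determines the sets $F_t(x)$, and it implies that $L(x)\notin F_t(x)$ for all $x$. Its probability is therefore at most $\exp(-\sum_x|F_t(x)|/(2k))$, and the entropy is at least the expectation of $\sum_x|F_t(x)|/(2k)$. Since $x_t$ is uniform and independent of all this, removing the conditioning gives
\begin{equation}\label{eq:entropy}
\E|F_t(x_t)|\le\frac{2k\ln(k+2)}{r}\,\E Q\le\frac2k\,\E Q .
\end{equation}

Let $q_t$ be the number of queries made while processing the deletion of $x_t$. Let $F$ be the set of all indices excluded for $x_t$ in this epoch, up to the output for that deletion. Then $|F|\le|F_t(x_t)|+q_t$.

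Fix the random bits, and consider an input with $L(x_t)=0$ and an index $j\notin F$. Changing $L(x_t)$ to $j$ alters none of the answers received so far, since an altered answer would come from a query that omits $x_t$ and has $j$ as its only missing index. The change does alter the correct output, and it multiplies the probability of the input by $1/k$. So the algorithm errs either on the original input or on all its $k-|F|$ variants. Different inputs have different variants. Summing over inputs and random bits,
\[
\frac13\ \ge\ \E\Bigl[\one[L(x_t)=0]\Bigl(1-\frac{|F|}{k}\Bigr)\Bigr]\ \ge\ \frac12-\frac{\E|F|}{k}.
\]
With \eqref{eq:entropy}, this gives $k/6\le(2/k)\E Q+\E q_t$. Summing over $t$ yields $k^2/6\le3\,\E Q$, as required. \qed
\end{proof}

\noindent{\bf Remark.}
Unlike Theorem~\ref{thm:det}, this proof uses interleaved insertions and deletions, and it uses the fact that deleted elements cannot be queried.

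\section{Consequences for matroid center}\label{sec:center}
In the matroid center problem the elements are points of a metric space, and one seeks an independent set that minimizes the largest distance from a point of $S$ to that set. The root of the augmented cover tree of \cite{PPP23} stores a basis of $S$. Hence Theorem~\ref{thm:det} applies to every deterministic way of maintaining that structure, already for the points $1,\dots,2r$ on a line. On those inputs the deletion time of \cite{PPP23} is $O(r\log r)$, which is within a factor $O(\log^2r)$ of our lower bound.

With randomization, coresets of the same quality can be kept with fewer queries. Assume that the space has doubling dimension $D$, and that distances between distinct points lie in a known range $[1,\Delta]$. For each integer $-1\le\ell\le\lceil\log_2\Delta\rceil$, partition $S$ into groups, each with an anchor. A new point joins a group whose anchor is within distance $2^\ell$, or else becomes the anchor of a new group. An anchor is retained, for distance computations only, until its group is empty. We maintain a basis of every group by Theorem~\ref{thm:basis}. Let $Q_\ell$ consist of these bases and one current point from each group of level $\ell$.

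\begin{corollary}
Against an oblivious adversary, w.h.p.\ all the sets $Q_\ell$ can be maintained with $r^{2/3}\log(2\Delta)\cdot\operatorname{polylog}(N\log(2\Delta))$ amortized independence queries per update. At any time at which $k=\rank(S)\ge1$, and for any $\epsilon\in(0,1)$, one of them has size $k^2\,O(1/\epsilon)^D$ and yields a $(3+8\epsilon)$-approximation to matroid center on $S$.
\end{corollary}
\begin{proof}
An update affects one group per level, which gives the query bound. Suppose that $|S|>k$, since otherwise $Q_{-1}=S$ will do. Let $\varrho$ be the optimal unconstrained $k$-center radius, and let $\varrho^*\ge\varrho$ be the optimal matroid center radius. Take the largest level with $2^\ell\le\epsilon\varrho$, or $\ell=-1$ if there is none; in the latter case the groups are singletons. (A constant-factor underestimate of $\varrho$, which a plain cover tree provides \cite{PPP23}, works equally well.)

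The anchors are more than $2^\ell\ge\epsilon\varrho/2$ apart, and they lie in $k$ balls of radius $\varrho+2^\ell$. So there are $k\,O(1/\epsilon)^D$ groups, each of diameter at most $2\epsilon\varrho^*$. As in \cite{PPP23}, the optimal centers can be exchanged one at a time for elements of the bases of their groups: the other centers do not span the one being exchanged, so they cannot span the basis of its group. Thus $Q_\ell$ contains an independent set of radius at most $(1+2\epsilon)\varrho^*$. Running the $3$-approximation algorithm for matroid center of \cite{CLLW16} on $Q_\ell$ covers $S$ with radius at most $3(1+2\epsilon)\varrho^*+2\epsilon\varrho^*$. \qed
\end{proof}

\section{Conclusions}\label{sec:concl}
Up to logarithmic factors, maintaining a matroid basis takes $r$ independence queries per update deterministically, and between $r^{1/2}$ and $r^{2/3}$ with randomization. In particular, no structure that keeps exact bases of a general matroid through an independence oracle can have polylogarithmic update time.

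The main open question is the randomized exponent. In our algorithm both the number of reported elements and the amortized cost of the test samples are $\tO(T^2)$, and both would have to drop to $\tO(T)$ to match Theorem~\ref{thm:rand}. We also do not know whether weights or adaptivity increase the exponent, or whether a polynomial randomized lower bound holds for deletions alone.

\begin{thebibliography}{99}
\bibitem{AGM12}
Ahn, K.J., Guha, S., McGregor, A.: Analyzing graph structure via linear measurements. In: Proc. ACM-SIAM SODA (2012)

\bibitem{AR26}
Aprile, M., Ronco, R.: Matroid connectedness and component decomposition: breaking the quadratic barrier. arXiv:2611.23624 (2026)

\bibitem{BGHJM26}
Banihashem, K., Goudarzi, S., Hajiaghayi, M., Jabbarzade, P., Monemizadeh, M.: From linear to polylogarithmic: dynamic submodular maximization over matroids. arXiv:2610.35131 (2026)

\bibitem{BBMN21}
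Blikstad, J., van den Brand, J., Mukhopadhyay, S., Nanongkai, D.: Breaking the quadratic barrier for matroid intersection. In: Proc. ACM STOC (2021)

\bibitem{BMNT23}
Blikstad, J., Mukhopadhyay, S., Nanongkai, D., Tu, T.W.: Fast algorithms via dynamic-oracle matroids. In: Proc. ACM STOC (2023). arXiv:2302.09796

\bibitem{BKZ26}
van den Brand, J., Kumar, V., Zhang, D.J.: Dynamic rank, basis, and matching. arXiv:2605.09917 (2026)

\bibitem{CLSSW19}
Chakrabarty, D., Lee, Y.T., Sidford, A., Singla, S., Wong, S.C.: Faster matroid intersection. In: Proc. IEEE FOCS (2019)

\bibitem{CLLW16}
Chen, D.Z., Li, J., Liang, H., Wang, H.: Matroid and knapsack center problems. Algorithmica \textbf{75}(1), 27--52 (2016)

\bibitem{Cla95}
Clarkson, K.L.: Las Vegas algorithms for linear and integer programming when the dimension is small. J. ACM \textbf{42}(2), 488--499 (1995)

\bibitem{EGIN97}
Eppstein, D., Galil, Z., Italiano, G.F., Nissenzweig, A.: Sparsification: a technique for speeding up dynamic graph algorithms. J. ACM \textbf{44}(5), 669--696 (1997)

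\bibitem{HLT01}
Holm, J., de Lichtenberg, K., Thorup, M.: Poly-logarithmic deterministic fully-dynamic algorithms for connectivity, minimum spanning tree, 2-edge, and biconnectivity. J. ACM \textbf{48}(4), 723--760 (2001)

\bibitem{KKM13}
Kapron, B.M., King, V., Mountjoy, B.: Dynamic graph connectivity in polylogarithmic worst case time. In: Proc. ACM-SIAM SODA (2013)

\bibitem{KUW88}
Karp, R.M., Upfal, E., Wigderson, A.: The complexity of parallel search. J. Comput. Syst. Sci. \textbf{36}(2), 225--253 (1988)

\bibitem{KPS25}
Khanna, S., Putterman, A., Song, J.: On the parallel complexity of finding a matroid basis. In: Proc. IEEE FOCS (2025)

\bibitem{Ngu19}
Nguyen, H.L.: A note on Cunningham's algorithm for matroid intersection. arXiv:1904.04129 (2019)

\bibitem{Oxl11}
Oxley, J.: Matroid Theory, 2nd edn. Oxford University Press (2011)

\bibitem{PPP23}
Pellizzoni, P., Pietracaprina, A., Pucci, G.: Fully dynamic clustering and diversity maximization in doubling metrics. arXiv:2302.07771 (2023)

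\bibitem{Tal96}
Talagrand, M.: How much are increasing sets positively correlated? Combinatorica \textbf{16}(2), 243--258 (1996)

\bibitem{VG25}
de Vos, T., Grilnberger, M.: Dynamic matroids: base packing and covering. arXiv:2511.15460 (2025)
\end{thebibliography}
\end{document}
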